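# Two-Sided Ordered Completion for Tame mini-gringo Programs with Private Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered completion translates a logic program into a first-order sentence with auxiliary symbols. Heuer proved that a set of atoms is a stable model of a mini-gringo program exactly when *some* choice of level functions satisfies this sentence. Because this choice is existential, the theorem gives no complete first-order test for the equivalence of programs. We strengthen it in two steps, working over standard interpretations and without aggregates.

First, we give axioms that determine the level functions uniquely for every set of atoms, stable or not. Second, for programs with private predicates, and possibly disjunction, we construct a *dual* ordered completion of linear size. It expresses that no stable model has a given public part. It is exact whenever the program is *tame*, meaning that the stable models with that public part do not form a space homeomorphic to the Baire space $\mathbb N^{\mathbb N}$. Finite private parts and stratified private definitions both ensure tameness.

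This reduces external equivalence to first-order validity. The reduction is sound for all programs and complete for tame ones, without assuming tightness or the absence of private recursion. The exception is unavoidable. For a computable order on terms, equivalence is $\Pi^1_2$-complete, and a restriction on the homeomorphism types of these spaces permits an exact reduction if and only if it excludes the Baire space.

## 1 Introduction

One way to verify a program in Answer Set Programming is to describe its stable models in classical logic and pass the description to a theorem prover. The system anthem does this for the language mini-gringo, using Clark's completion [Fandinno et al., 2020, 2025]. Completion is known to be exact for locally tight programs [Fandinno et al., 2024].

Building on Asuncion et al. [2012], Heuer [2025] removed the tightness requirement. His ordered completion with level mapping, $OC^*(\Pi)$, uses integer-valued functions to record the order of derivation. A set of atoms is stable if and only if these functions can be chosen so that $OC^*(\Pi)$ holds.

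This suffices to prove that all stable models have a property. It is less useful when stability is the conclusion. The programs

$$\{\,p,\quad q\leftarrow p\,\}\qquad\text{and}\qquad\{\,q,\quad p\leftarrow q\,\}\tag{1}$$

have the same stable model but inequivalent ordered completions. Heuer [2025, Sections 5.3 and 6.3] turns to second-order quantifiers for such problems and leaves external equivalence to future work.

External equivalence compares only the *public* parts of stable models. Consider the program

$$\{e(X,Y)\},\quad t(X,Y)\leftarrow e(X,Y),\quad t(X,Y)\leftarrow e(X,Z)\land t(Z,Y),\quad \leftarrow t(X,X),\tag{2}$$

and the program

$$\begin{gathered}\{e(X,Y)\},\quad \{o(X,Y)\},\quad \leftarrow e(X,Y)\land \mathit{not}\ o(X,Y),\\ \leftarrow o(X,X),\quad \leftarrow o(X,Y)\land o(Y,Z)\land \mathit{not}\ o(X,Z).\end{gathered}\tag{3}$$

If only $e$ is public, both describe the acyclic graphs. Both use *private recursion*, that is, a dependency cycle of private predicates or a choice rule for a private predicate. The first-order procedure of Fandinno et al. [2023, 2024, 2025] excludes private recursion, in addition to requiring local tightness.

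Our goal is an ordered completion that can be used on either side of an implication. The main result, Theorem 4.11, provides sentences $OC^+(\Pi)$ and $OC^-(\Pi)$ for the existence and the non-existence of a stable model with a given public part. The first is always exact. The second can err in only one direction, and only when the stable models in question form a copy of the Baire space. Theorem 5.7 shows that this exception cannot be removed. As in anthem, validity always refers to standard interpretations.

Section 2 reviews the background. Section 3 makes the level mapping canonical, which settles examples such as (1). Section 4 constructs the dual ordered completion. Section 5 applies it to verification and proves the lower bounds. Section 6 discusses the contributions and their relation to earlier work.

## 2 Review: mini-gringo and Ordered Completion

### 2.1 Programs and Stable Models

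We use the terms, literals and comparisons of mini-gringo [Fandinno et al., 2024; Heuer, 2025]. The precomputed terms form a countable, totally ordered set containing the integers. Every tuple $\mathbf t$ of ground terms has a finite set $[\mathbf t]$ of values. Arithmetic on a non-integer yields no value.

A rule has the form $Head\leftarrow Body$. The body is a conjunction of literals and comparisons. The head is a choice $\{p(\mathbf t)\}$ or a disjunction $p_1(\mathbf t_1)\lor\dots\lor p_k(\mathbf t_k)$. The cases $k=0$ and $k=1$ give constraints and basic rules. A *program* is a finite set of rules, and a *mini-gringo program* is one in which always $k\le1$. An *instance* of a rule replaces its variables by precomputed terms.

The translation $\tau$ turns each instance into a propositional implication [Gebser et al., 2015]:

- The literals $q(\mathbf t)$, $\mathit{not}\ q(\mathbf t)$ and $\mathit{not}\ \mathit{not}\ q(\mathbf t)$ become the disjunctions, over $\mathbf r\in[\mathbf t]$, of $q(\mathbf r)$, $\lnot q(\mathbf r)$ and $\lnot\lnot q(\mathbf r)$, respectively.
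- A comparison becomes $\top$ if it holds for some values of its terms, and $\bot$ otherwise.
- A head becomes $\bigwedge_{\mathbf r\in[\mathbf t]}(p(\mathbf r)\lor\lnot p(\mathbf r))$ or $\bigvee_i\bigwedge_{\mathbf r\in[\mathbf t_i]}p_i(\mathbf r)$.

The reduct $\tau(\Pi)^I$ replaces the maximal subformulas false in $I$ by $\bot$. The set $I$ is *stable* if it is a minimal model of this reduct [Ferraris, 2005].

Throughout, $\mathcal L$ is a finite set of predicates containing those of $\Pi$, and $\mathcal A$ is the set of precomputed atoms over $\mathcal L$. All sets of atoms are subsets of $\mathcal A$.

**Definition 2.1 (Pairs).** A pair $(H,I)$ of sets of atoms *satisfies* a ground body if its comparisons hold and each literal has a witness $q(\mathbf r)$, with $\mathbf r\in[\mathbf t]$, that lies

- in $H$, for the literal $q(\mathbf t)$;
- outside $I$, for $\mathit{not}\ q(\mathbf t)$;
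- in $I$, for $\mathit{not}\ \mathit{not}\ q(\mathbf t)$.

It satisfies a disjunctive head if, for some $i$, all $p_i(\mathbf r)$ with $\mathbf r\in[\mathbf t_i]$ lie in $H$. It satisfies $\{p(\mathbf t)\}$ if all $p(\mathbf r)\in I$ with $\mathbf r\in[\mathbf t]$ lie in $H$. The pair *respects* $\Pi$ if $H\subseteq I$ and it satisfies the head of every instance whose body it satisfies.

The following description of stable models is standard.

**Lemma 2.2.** *A set $I$ is a stable model of $\Pi$ iff $(I,I)$ respects $\Pi$ and no pair $(H,I)$ with $H\subsetneq I$ does.*

*Proof.* The pair $(I,I)$ respects $\Pi$ iff $I\models\tau(\Pi)$. If this fails, the reduct contains $\bot$. Otherwise each instance has the reduct $\tau(Body)^I\to\tau(Head)^I$. For $H\subseteq I$, unfolding the reduct shows that $H\models\tau(Body)^I$ iff $(H,I)$ satisfies $Body$, and likewise for heads. Hence $H\models\tau(\Pi)^I$ iff $(H,I)$ respects $\Pi$. ∎

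### 2.2 Ordered Completion with Level Mapping

Formulas have a general sort and an integer subsort. In formulas, $K,L,M,N$ are integer variables. An interpretation is *standard* if its domains are the precomputed terms and the integers, and constants, arithmetic and comparisons have their usual meaning. Other symbols are unrestricted. A sentence is *valid* if all standard interpretations satisfy it. A standard interpretation *extends* $I$ if $I$ is the set of members of $\mathcal A$ that it satisfies.

For terms $\mathbf t$ there is a formula $val_{\mathbf t}(\mathbf Z)$ of linear size that expresses $\mathbf Z\in[\mathbf t]$ in standard interpretations [Lifschitz et al., 2019; Fandinno et al., 2024]. The body translation $\tau^B$ maps $q(\mathbf t)$ to $\exists\mathbf Z(val_{\mathbf t}(\mathbf Z)\land q(\mathbf Z))$. It treats negated literals and comparisons analogously.

For a rule $R$ with head $p(\mathbf t)$ or $\{p(\mathbf t)\}$, put

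$$F_R(\mathbf X)=val_{\mathbf t}(\mathbf X)\land\tau^B(Body),$$

with the further conjunct $\lnot\lnot p(\mathbf X)$ for a choice rule. Obtain $F^<_R(\mathbf X)$ by replacing the atom $q(\mathbf Z)$ of each positive body literal by $q(\mathbf Z)\land lvl_q(\mathbf Z)<lvl_p(\mathbf X)$. Here the $lvl_p$ are new integer-valued functions.

For a mini-gringo program, $OC^*(\Pi)$ is the conjunction of the universal closures of $\lnot\tau^B(Body)$ for all constraints and, for each $p\in\mathcal L$, of

$$lvl_p(\mathbf X)\ge0,\qquad \bigvee_R\exists\mathbf Y F_R(\mathbf X)\to p(\mathbf X),\qquad p(\mathbf X)\to\bigvee_R\exists\mathbf Y F^<_R(\mathbf X).$$

The disjunctions range over the rules with $p$ in the head, and $\mathbf Y$ lists the variables of $R$.

**Theorem 2.3** [Heuer, 2025, Sections 4.3 and 4.4]. *A set $I$ is a stable model of a mini-gringo program $\Pi$ iff some standard interpretation extending $I$ satisfies $OC^*(\Pi)$.*

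### 2.3 Public Parts and Spaces of Stable Models

Fix a set $\mathcal P\subseteq\mathcal L$ of *public* predicates, and call the others *private*. The *public part* of a set of atoms, or of an interpretation, consists of its true public atoms. For a set $P$ of public atoms, define

$$W_\Pi(P)=\{I: I\text{ is a stable model of }\Pi\text{ with public part }P\}.$$

We give $2^{\mathcal A}$ the compact, metrisable product topology and regard $W_\Pi(P)$ as a subspace. We need three classical facts [Kechris, 1995, 3.11, 7.7 and 27.1].

- **(F1)** A countable intersection of open subsets of $2^{\mathcal A}$ is a zero-dimensional Polish space.
- **(F2)** (Alexandrov–Urysohn.) A nonempty zero-dimensional Polish space is homeomorphic to $\mathbb N^{\mathbb N}$ iff all its compact subsets have empty interior. Hence, by the Baire category theorem, $\mathbb N^{\mathbb N}$ is not a countable union of compact sets.
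- **(F3)** The set of trees on $\mathbb N$ without an infinite branch is not analytic.

## 3 Canonical Level Mappings

In this section $\Pi$ is a mini-gringo program. We force the level of an atom to be the first stage at which it is derived, using $0$ for atoms that are never derived. This adapts ideas of Wallace [1993], Janhunen [2004], and Janhunen and Oikarinen [2007].

### 3.1 Derivation Stages and their Axioms

**Definition 3.1 (Stages).** The set $T_I(H)$ contains $p(\mathbf r)$ if some instance with head $p(\mathbf t)$ or $\{p(\mathbf t)\}$ has $\mathbf r\in[\mathbf t]$ and a body satisfied by $(H,I)$. For a choice rule we also require $p(\mathbf r)\in I$. Put $T_I^0=\emptyset$, $T_I^{n+1}=T_I(T_I^n)$ and $T_I^\infty=\bigcup_nT_I^n$.

The operator $T_I$ is monotone, and each of its conclusions uses finitely many members of $H$. So the stages increase, and $T_I^\infty$ is the least $H$ with $T_I(H)\subseteq H$.

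**Lemma 3.2.** *If $I\models\tau(\Pi)$, then $T_I^\infty\subseteq I$, with equality iff $I$ is stable.*

*Proof.* We have $T_I(I)\subseteq I$. The pair $(I,I)$ satisfies no constraint body, so neither does $(H,I)$ for $H\subseteq I$. Such a pair therefore respects $\Pi$ iff $T_I(H)\subseteq H$. Apply Lemma 2.2. ∎

**Definition 3.3 (Level Axioms).** Obtain $F_R^N(\mathbf X)$ from $F_R(\mathbf X)$ by replacing the atom $q(\mathbf Z)$ of each positive body literal by $0<lvl_q(\mathbf Z)\le N$. The sentence $Lev(\Pi)$ is the conjunction, over $p\in\mathcal L$, of the universal closures of $lvl_p(\mathbf X)\ge0$ and

$$N\ge0\to\Big(0<lvl_p(\mathbf X)\le N+1\ \leftrightarrow\ \bigvee_R\exists\mathbf Y F_R^N(\mathbf X)\Big).$$

### 3.2 The Canonical Ordered Completion Theorem

**Theorem 3.4 (Canonical Ordered Completion).** *Let $\Pi$ be a mini-gringo program and $I$ any set of atoms. Exactly one choice of level functions extends $I$ to a standard model of $Lev(\Pi)$. This extension satisfies $OC^*(\Pi)$ iff $I$ is stable.*

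*Proof.* Given nonnegative level functions, let $S_n$ be the set of atoms with level in $\{1,\dots,n\}$. Then $S_0=\emptyset$, and $Lev(\Pi)$ says that $S_{n+1}=T_I(S_n)$ for all $n$. Thus it holds iff $S_n=T_I^n$ for all $n$. As the stages increase, there is exactly one solution. It assigns to $a\in T_I^\infty$ the least $n$ with $a\in T_I^n$, and $0$ to all other atoms.

Suppose $I$ is stable. Then it satisfies the rules and constraints, and $I=T_I^\infty$. An atom of $I$ has some level $n+1$ and belongs to $T_I(T_I^n)$. The instance deriving it has positive witnesses in $T_I^n\subseteq I$, and their levels are at most $n$. So $OC^*(\Pi)$ holds.

Conversely, suppose $OC^*(\Pi)$ holds. Then $I\models\tau(\Pi)$. Each $a\in I$ belongs to $T_I(H)$, where $H$ consists of the atoms of $I$ of smaller level. Induction on levels gives $I\subseteq T_I^\infty$, and Lemma 3.2 applies. ∎

**Corollary 3.5.** *Let $\Pi_1,\Pi_2$ be mini-gringo programs over $\mathcal L$, translated with separate level functions. They have the same stable models iff*

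$$Lev(\Pi_1)\land Lev(\Pi_2)\to\big(OC^*(\Pi_1)\leftrightarrow OC^*(\Pi_2)\big)$$

*is valid. If $T$ is a sentence over $\mathcal L$ without auxiliary symbols, then all sets of atoms satisfying $T$ are stable models of $\Pi_1$ iff $T\land Lev(\Pi_1)\to OC^*(\Pi_1)$ is valid.*

**Example 3.6.** For the programs in (1), the axioms give $(p,q)$ the levels $(1,2)$ and $(2,1)$, respectively. Under these axioms both ordered completions reduce to $p\land q$.

## 4 Dual Ordered Completion

Canonical levels do not remove the quantifier over private predicates. We now seek a certificate for $W_\Pi(P)=\emptyset$, where $\Pi$ is any program, possibly disjunctive.

We first describe stable models as limits of chains of finite approximations. The certificate will be a ranking that obstructs such chains.

### 4.1 Nodes and their Axioms

For each $p\in\mathcal L$, introduce an integer-valued function $num_p$ of the same arity and a predicate $\hat p$ with one extra integer argument. Also introduce a unary integer function $len$. Give the $l$ predicates of $\mathcal L$ distinct indices $i_p\in\{0,\dots,l-1\}$.

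**Definition 4.1 (Node Axioms).** The sentence $Nodes$ is the conjunction of the universal closures of the following formulas, for all $p\in\mathcal L$ and with $N$ restricted to $N\ge1$:

$$\begin{gathered}
\exists K\,(K\ge0\land num_p(\mathbf X)=l\times K+i_p),\qquad num_p(\mathbf X)=num_p(\mathbf Y)\to\mathbf X=\mathbf Y,\\
len(1)=0,\qquad len(2N)=len(2N+1)=len(N)+1,\\
\lnot\hat p(1,\mathbf X),\qquad \hat p(2N,\mathbf X)\leftrightarrow\hat p(N,\mathbf X),\\
\hat p(2N+1,\mathbf X)\leftrightarrow\big(\hat p(N,\mathbf X)\lor num_p(\mathbf X)=len(N)\big).
\end{gathered}$$

The first line numbers the atoms injectively by natural numbers. The other lines are recursive definitions. Hence $Nodes$ has a standard model extending any given set of atoms.

Fix a standard model of $Nodes$, and let $P$ be its public part. We call the positive integers *nodes*. Let $\mathcal A_n$ be the finite set of atoms numbered below $n$, and put

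$$I|n=I\cap\mathcal A_n,\qquad A_N=\{p(\mathbf r):\hat p(N,\mathbf r)\text{ holds}\}.$$

By induction on $n$, there are $2^n$ nodes of length $n$, and their sets $A_N$ are exactly the subsets of $\mathcal A_n$, possibly with repetitions.

We call $N$ a *node of $I$* if $A_N=I|len(N)$. The sets $\{I: N\text{ is a node of }I\}$ form a basis of clopen sets for $2^{\mathcal A}$. For nodes $M,N$, write $M\sqsubseteq N$ if $len(M)\le len(N)$ and $A_M=A_N|len(M)$. This relation is reflexive and transitive.

**Definition 4.2 (Truncation).** For $H\subseteq I\subseteq\mathcal A_n$, we define when $(H,I)$ *$n$-respects* $\Pi$ by making two changes to Definition 2.1. A witness for $\mathit{not}\ q(\mathbf t)$ must lie in $\mathcal A_n\setminus I$. In a disjunctive head, only the atoms $p_i(\mathbf r)\in\mathcal A_n$ are required to lie in $H$.

**Lemma 4.3.** *Let $H\subseteq I$.*

1. *If $m\le n$ and $(H|n,I|n)$ $n$-respects $\Pi$, then $(H|m,I|m)$ $m$-respects $\Pi$.*
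2. *The pair $(H,I)$ respects $\Pi$ iff $(H|n,I|n)$ $n$-respects $\Pi$ for every $n$.*

*Proof.* Fix an instance. If its body is satisfied at $m$, the same witnesses work at every $n\ge m$ and for $(H,I)$. If its head is satisfied at some $n\ge m$ or by $(H,I)$, it is satisfied at $m$. This proves (1) and the forward direction of (2).

The instance involves only finitely many precomputed atoms. Once $\mathcal A_n$ contains them all, truncation does not affect it. This proves the other direction. ∎

### 4.2 Stable Models as Chains of Nodes

A successor of $M$ is a longer approximation that already justifies all atoms of $A_M$.

**Definition 4.4 (Successors).** Let $M,N$ be nodes and $n=len(N)$. We call $N$ a *successor* of $M$, written $M\lhd N$, if

- **(S1)** $M\sqsubseteq N$ and $len(M)<n$;
- **(S2)** the public part of $A_N$ is $P|n$;
- **(S3)** $(A_N,A_N)$ $n$-respects $\Pi$;
- **(S4)** $A_M\subseteq H$ whenever $H\subseteq A_N$ and $(H,A_N)$ $n$-respects $\Pi$.

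Since $L\sqsubseteq M$ implies $A_L\subseteq A_M$, we have

$$L\sqsubseteq M\ \text{ and }\ M\lhd N\quad\Longrightarrow\quad L\lhd N.\tag{4}$$

To express $\lhd$ by a formula, let $Resp(K,N)$ be the conjunction of $\forall\mathbf Y(B_R\to H_R)$ over all rules $R$. The formula $B_R$ arises from $\tau^B(Body)$ by these replacements in the three kinds of literals:

$$\begin{aligned}
q(\mathbf Z)&\mapsto\hat q(K,\mathbf Z),\\
\lnot q(\mathbf Z)&\mapsto num_q(\mathbf Z)<len(N)\land\lnot\hat q(N,\mathbf Z),\\
\lnot\lnot q(\mathbf Z)&\mapsto\hat q(N,\mathbf Z).
\end{aligned}$$

For a choice rule, $H_R$ is $\forall\mathbf Z(val_{\mathbf t}(\mathbf Z)\land\hat p(N,\mathbf Z)\to\hat p(K,\mathbf Z))$. Otherwise it is

$$\bigvee_i\forall\mathbf Z\big(val_{\mathbf t_i}(\mathbf Z)\land num_{p_i}(\mathbf Z)<len(N)\to\hat p_i(K,\mathbf Z)\big).$$

For nodes with $A_K\subseteq A_N$, the formula $Resp(K,N)$ says that $(A_K,A_N)$ $len(N)$-respects $\Pi$. Next, for $\mathcal S\subseteq\mathcal L$, put

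$$\begin{aligned}
Sub(M,N)&=\bigwedge_{p\in\mathcal L}\forall\mathbf X\big(\hat p(M,\mathbf X)\to\hat p(N,\mathbf X)\big),\\
Pre(M,N)&=len(M)<len(N)\land\bigwedge_{p\in\mathcal L}\forall\mathbf X\big(num_p(\mathbf X)<len(M)\to(\hat p(M,\mathbf X)\leftrightarrow\hat p(N,\mathbf X))\big),\\
Agr_{\mathcal S}(N)&=\bigwedge_{p\in\mathcal S}\forall\mathbf X\big(num_p(\mathbf X)<len(N)\to(\hat p(N,\mathbf X)\leftrightarrow p(\mathbf X))\big).
\end{aligned}$$

Every subset of $A_N$ has the form $A_K$. Thus $M\lhd N$ is expressed by

$$\begin{aligned}
Succ(M,N)={}&M\ge1\land N\ge1\land Pre(M,N)\land Agr_{\mathcal P}(N)\land Resp(N,N)\land{}\\
&\forall K\big(K\ge1\land Sub(K,N)\land Resp(K,N)\to Sub(M,K)\big).
\end{aligned}$$

The only predicates of $\mathcal L$ in this formula are public.

**Lemma 4.5.** *If $N_0\lhd N_1\lhd\cdots$ is an infinite chain, then all $N_i$ are nodes of a single $I\in W_\Pi(P)$.*

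*Proof.* Put $I=\bigcup_iA_{N_i}$. By (S1), every $N_i$ is a node of $I$, and the lengths are unbounded. By (S2), the public part of $I$ is $P$. By (S3) and Lemma 4.3, $(I,I)$ respects $\Pi$.

Suppose $(H,I)$ respects $\Pi$. For $n=len(N_{i+1})$, the pair $(H|n,A_{N_{i+1}})$ $n$-respects $\Pi$, so (S4) gives $A_{N_i}\subseteq H$. This holds for all $i$, so $H=I$. By Lemma 2.2, $I$ is stable. ∎

The converse holds uniformly on compact sets.

**Lemma 4.6.** *Let $C\subseteq W_\Pi(P)$ be compact, and let $M$ be a node of every member of $C$. There is an $n$ such that $M\lhd N$ whenever $N$ has length $n$ and is a node of a member of $C$.*

*Proof.* For $n>len(M)$, every such $N$ satisfies (S1)–(S3), the last by Lemma 4.3. Suppose that for every such $n$ some $N$ violates (S4). Then there are $I_n\in C$ and $H_n\subseteq I_n|n$ such that $(H_n,I_n|n)$ $n$-respects $\Pi$ and $A_M\not\subseteq H_n$.

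By compactness, a subsequence of $(H_n,I_n)$ converges to a pair $(H,I)$ with $H\subseteq I$ and $I\in C$. For every $m$ there is therefore an $n\ge m$ with $H|m=H_n|m$ and $I|m=I_n|m$. By both parts of Lemma 4.3, $(H,I)$ respects $\Pi$. As $I$ is stable, $H=I\supseteq A_M$. Taking $m=len(M)$ gives $A_M\subseteq H_n$ for some $n$, a contradiction. ∎

**Lemma 4.7.** *A set $I$ belongs to $W_\Pi(P)$ iff every node of $I$ has a successor that is a node of $I$. Moreover, $W_\Pi(P)$ is a zero-dimensional Polish space.*

*Proof.* The forward direction is Lemma 4.6 with $C=\{I\}$. Conversely, start at node $1$ and build an infinite chain of nodes of $I$. Their lengths are unbounded, so the set given by Lemma 4.5 is $I$.

For fixed $M$, the condition that $M$ is not a node of $I$ or has a successor that is a node of $I$ defines an open subset of $2^{\mathcal A}$. So (F1) applies. ∎

### 4.3 Definition of Dual Ordered Completion

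By Lemmata 4.5 and 4.7, $W_\Pi(P)$ is empty iff there is no infinite $\lhd$-chain. In that case the nodes have ordinal ranks. We record the comparison of ranks by a new binary predicate $\prec$ on integers. A new unary integer function $lvl$ records the *finite part* $k$ of a rank $\lambda+k$, where $\lambda$ is zero or a limit ordinal.

**Definition 4.8 (Two-Sided Ordered Completion).** The sentence $OC^+(\Pi)$ is

$$Nodes\land\forall M\big(M\ge1\land Agr_{\mathcal L}(M)\to\exists N(Agr_{\mathcal L}(N)\land Succ(M,N))\big).$$

The *dual ordered completion* $OC^-(\Pi)$ is the conjunction of $Nodes$ and the universal closures of

- **(D1)** $\lnot(M\prec M)$, $\quad K\prec L\land L\prec M\to K\prec M$, $\quad lvl(M)\ge0$;
- **(D2)** $Succ(M,N)\to N\prec M$;
- **(D3)** $K\prec L\land L\prec M\to\exists N(Succ(M,N)\land K\prec N)$;
- **(D4)** $Succ(M,N)\to lvl(N)<lvl(M)\lor\exists L(Succ(M,L)\land N\prec L)$.

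Both sentences contain a fixed number of copies of each translated rule. Their number of symbols is linear in the size of $\Pi$ and $\mathcal L$, counting arities.

### 4.4 The Two-Sided Ordered Completion Theorem

**Lemma 4.9.** *If $W_\Pi(P)=\emptyset$, then $OC^-(\Pi)$ has a standard model with public part $P$.*

*Proof.* Take a standard model of $Nodes$ with public part $P$. By Lemma 4.5 there is no infinite $\lhd$-chain. We can therefore assign to every integer $M$ the ordinal

$$\rho(M)=\sup\{\rho(N)+1:M\lhd N\}.$$

Let $N\prec M$ mean $\rho(N)<\rho(M)$, and let $lvl(M)$ be the finite part of $\rho(M)$. Then (D1) and (D2) hold.

For (D3), suppose $\rho(K)<\rho(L)<\rho(M)$. Some successor $N$ of $M$ has $\rho(N)\ge\rho(L)$, and so $K\prec N$.

For (D4), suppose $M\lhd N$ and no successor of $M$ has greater rank than $N$. Then $\rho(M)=\rho(N)+1$, and so $lvl(M)=lvl(N)+1$. ∎

The axioms do not force $\prec$ to be well-founded. The next lemma shows that a failure of well-foundedness determines the shape of $W_\Pi(P)$.

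**Lemma 4.10.** *If $OC^-(\Pi)$ has a standard model with public part $P$, then $W_\Pi(P)$ is empty or homeomorphic to $\mathbb N^{\mathbb N}$.*

*Proof.* Work in this model. Write $W=W_\Pi(P)$ and $W_M=\{I\in W:M\text{ is a node of }I\}$. Call an integer *deep* if an infinite $\prec$-descending sequence starts at it. If $K$ is deep and $K\prec N$, then $N$ is deep.

*Step 1: $M$ is deep iff $W_M\ne\emptyset$.* If $W_M\ne\emptyset$, Lemma 4.7 gives an infinite $\lhd$-chain from $M$, which descends by (D2). Conversely, if $M$ is deep, there are $K\prec L\prec M$ with $K$ deep. By (D3), $M$ has a deep successor. Iterating gives an infinite $\lhd$-chain from $M$, and Lemma 4.5 gives $W_M\ne\emptyset$.

*Step 2: choosing a node of least level.* By Lemma 4.7 and (F2), it suffices to show that compact subsets of $W$ have empty interior in $W$. Suppose not. As the basic open sets are also closed, some $W_{M_0}$ is nonempty and compact.

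Among the deep nodes $M$ with $M_0\sqsubseteq M$, choose one with least $lvl(M)$. This is possible because $M_0$ is such a node and levels are nonnegative. The set $W_M$ is nonempty and closed in $W_{M_0}$, hence compact.

Apply Lemma 4.6 to $W_M$ and $M$ to obtain $n$. Let $F$ be the set of nodes of length $n$ of members of $W_M$. This is a finite, nonempty set of deep successors of $M$. By (D1), it has a $\prec$-maximal element $N_0$.

*Step 3: an ascending sequence.* Every deep successor $N$ of $M$ satisfies $M_0\sqsubseteq N$, so $lvl(N)\ge lvl(M)$. By (D4), there is a successor $L$ of $M$ with $N\prec L$, and $L$ is again deep. We obtain an infinite sequence

$$N_0\prec N_1\prec N_2\prec\cdots$$

of deep successors of $M$. They are distinct by (D1). Only finitely many nodes have length below $n$, so $len(N_i)\ge n$ for some $i\ge2$.

*Step 4: the contradiction.* By Step 1, $N_i$ is a node of some $I\in W$. Since $M\sqsubseteq N_i$, we have $I\in W_M$. Let $L$ be a node of $I$ of length $n$. Then $L\in F$ and $L\sqsubseteq N_i$.

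Applying (D3) to $N_0\prec N_{i-1}\prec N_i$ gives a successor $N$ of $N_i$ with $N_0\prec N$. By (4), $L\lhd N$, so $N\prec L$ by (D2). Hence $N_0\prec L$, contradicting the maximality of $N_0$ in $F$. ∎

We call $\Pi$ *tame at $P$* if $W_\Pi(P)$ is not homeomorphic to $\mathbb N^{\mathbb N}$, and *tame* if this holds for all $P$.

**Theorem 4.11 (Two-Sided Ordered Completion).** *Let $\Pi$ be a program, possibly disjunctive, with any choice of public predicates. Let $P$ be a finite or infinite set of public atoms.*

1. *$OC^+(\Pi)$ has a standard model with public part $P$ iff $W_\Pi(P)\ne\emptyset$.*
2. *If $W_\Pi(P)=\emptyset$, then $OC^-(\Pi)$ has a standard model with public part $P$.*
3. *If $\Pi$ is tame at $P$, the converse of (2) holds.*

*Proof.* Every set $I$ extends to a standard model of $Nodes$. In any such model, $Agr_{\mathcal L}(N)$ says that the node $N$ is a node of $I$. By Lemma 4.7, the model satisfies $OC^+(\Pi)$ iff $I$ is stable. This proves (1). Parts (2) and (3) follow from Lemmata 4.9 and 4.10. ∎

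For a mini-gringo program, $OC^*(\Pi)$ can replace $OC^+(\Pi)$ in part (1) and below.

## 5 Verification using Dual Ordered Completion

### 5.1 External Equivalence

Let $\Pi_1,\Pi_2$ have the same public predicates. An *assumption* is a sentence $A$ without private predicates or auxiliary symbols. A set of public atoms is *admissible* if it satisfies $A$.

We say that $\Pi_1$ is *contained* in $\Pi_2$ under $A$ if, for all admissible $P$,

$$W_{\Pi_1}(P)\ne\emptyset\quad\Longrightarrow\quad W_{\Pi_2}(P)\ne\emptyset.$$

The programs are *equivalent* under $A$ if each is contained in the other. When no assumption is mentioned, $A=\top$.

**Remark 5.1.** This includes the external equivalence of Fandinno et al. [2023, 2024] on domains given by first-order assumptions. An input predicate $p$ occurs in no head and is modelled by adding $\{p(\mathbf X)\}$. For a pair $(H,I)$, this rule has the same effect as the facts about $p$ in $I$.

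A placeholder is modelled by a new unary input predicate $c$, assumed to hold for exactly one term. In each rule, we replace the placeholder by a fresh variable $V$ and add $c(V)$ to the body. Conditions on its value become part of $A$.

Define

$$Ver(\Pi_1,\Pi_2)\ =\ \big(A\land OC^+(\Pi_1)\big)\to\lnot OC^-(\Pi_2),$$

where the private and auxiliary symbols of the two translations are renamed apart.

**Theorem 5.2 (Verification).** *If $Ver(\Pi_1,\Pi_2)$ is valid, then $\Pi_1$ is contained in $\Pi_2$ under $A$. The converse holds if $\Pi_2$ is tame at every admissible $P$.*

*Proof.* Suppose containment fails at an admissible $P$. By Theorem 4.11(1,2), both $OC^+(\Pi_1)$ and $OC^-(\Pi_2)$ have standard models with public part $P$. These agree on the symbols shared by the two sentences, so they combine into a standard interpretation falsifying $Ver(\Pi_1,\Pi_2)$.

Conversely, let $P$ be the public part of a falsifying standard interpretation. Then $P$ is admissible, and $W_{\Pi_1}(P)\ne\emptyset$ by Theorem 4.11(1). If $\Pi_2$ is tame at $P$, part (3) gives $W_{\Pi_2}(P)=\emptyset$. ∎

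Tameness is needed only for completeness. A proof of $Ver(\Pi_1,\Pi_2)$ can be trusted without checking any condition on the programs.

### 5.2 Tame Programs

Call the private predicates *stratified* if two conditions hold. First, every rule with a private predicate in its head is basic. Second, there is a map $s$ from private predicates to $\mathbb N$ such that $s(q)\le s(p)$ whenever a private $q$ occurs in the body of a rule for a private $p$, with strict inequality for occurrences under negation. This includes all mini-gringo programs without private recursion.

**Lemma 5.3.** *Each of the following implies that $\Pi$ is tame at $P$.*

1. *$W_\Pi(P)$ is countable or, more generally, a countable union of compact sets.*
2. *Every member of $W_\Pi(P)$ contains finitely many private atoms.*
3. *The private predicates are stratified.*
4. *Private predicates occur only in heads of choice rules and in constraints.*

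*Proof.* Case (1) follows from (F2). In case (2), $W_\Pi(P)$ is countable.

In case (3), we show that $W_\Pi(P)$ has at most one member. Suppose $I,I'$ are distinct members, and let $k$ be the least stratum on which they differ. We may assume that $I\setminus I'$ contains an atom of stratum $k$. Remove all such atoms from $I$ to obtain $H\subsetneq I$.

If $(H,I)$ satisfies the body of an instance, then $(I,I)$ satisfies its body and hence its head. If the head contains no predicate of stratum $k$, then $(H,I)$ satisfies it as well. Otherwise the rule is basic, and stratification implies that $(I',I')$ also satisfies the body. The head atoms then lie in $I\cap I'\subseteq H$. Thus $(H,I)$ respects $\Pi$, contrary to Lemma 2.2.

In case (4), let $I\models\tau(\Pi)$ have public part $P$. We claim that $I$ is stable iff

- (a) no pair $(H,P)$ with $H\subsetneq P$ respects the rules with nonempty public heads, and
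- (b) every private atom of $I$ is a value of the head of a choice instance whose body $(P,P)$ satisfies.

If both hold and $(H,I)$ respects $\Pi$, then (a) gives $P\subseteq H$, and (b) gives $H=I$. If (a) fails for $H$, then $(H\cup(I\setminus P),I)$ respects $\Pi$. If (b) fails for an atom $a$, then $(I\setminus\{a\},I)$ does. This proves the claim.

Condition (a) depends only on $P$. Having public part $P$, satisfying $\tau(\Pi)$, and satisfying (b) are closed conditions on $I$. So $W_\Pi(P)$ is compact. ∎

**Example 5.4.** Program (2) falls under case (3), and program (3) under case (4). Their equivalence, on all finite and infinite graphs, is therefore expressed exactly by the validity of the two sentences $Ver$. Program (3) has uncountably many stable models for the empty graph, so countability alone would not cover this example.

### 5.3 Limitations

Call a program *wild* if every nonempty $W_\Pi(P)$ is homeomorphic to $\mathbb N^{\mathbb N}$. Let $G$ be the following program, with fresh private predicates:

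$$\{g(X)\}\leftarrow X+0\ge0,\qquad h(X)\leftarrow X+0\ge0\land g(Y)\land Y>X,$$

$$\leftarrow X+0\ge0\land \mathit{not}\ h(X).$$

In its stable models, $h$ holds on $\mathbb N$ and $g$ holds on an arbitrary infinite subset of $\mathbb N$. Listing the gaps of this subset gives a homeomorphism with $\mathbb N^{\mathbb N}$.

Since the predicates are disjoint, Lemma 2.2 gives $W_{\Pi\cup G}(P)\cong W_\Pi(P)\times\mathbb N^{\mathbb N}$. A compact subset of this product with nonempty interior would project to such a subset of $\mathbb N^{\mathbb N}$. Hence, by Lemma 4.7 and (F2), *$\Pi\cup G$ is wild and equivalent to $\Pi$.*

We also use the program $Walk$:

$$\{q(X)\},\quad s(X)\leftarrow e(X,Y)\land q(Y),\quad\leftarrow q(X)\land \mathit{not}\ s(X),\quad ok\leftarrow q(X),\quad\leftarrow \mathit{not}\ ok.$$

It guesses a nonempty set in which every vertex has an $e$-successor. Such a set exists iff the graph $e$ has an infinite walk.

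**Lemma 5.5.** *There is a wild mini-gringo program $\Pi$ for which no first-order sentence, with any auxiliary symbols, has a standard model with public part $P$ exactly when $W_\Pi(P)=\emptyset$.*

*Proof.* Let $\Pi$ consist of $\{e(X,Y)\}$, $Walk$ and $G$, with only $e$ public. Then $W_\Pi(P)=\emptyset$ iff the graph $P$ has no infinite walk.

The standard interpretations of finitely many symbols form a Polish space, in which the models of a sentence form a Borel set. Their public parts therefore form an analytic set. Code finite sequences injectively by integers, and map each tree on $\mathbb N$ to its parent–child graph. This map is continuous. If the graphs without infinite walks formed an analytic set, so would the trees without infinite branches, contrary to (F3). ∎

For the rest of this section, assume that the precomputed terms, with their order and arithmetic, are presented computably. Validity is then $\Pi^1_1$, as it quantifies universally over interpretations on a computable domain.

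**Lemma 5.6.** *Equivalence of programs is $\Pi^1_2$-complete. It is $\Pi^1_2$-hard already for wild mini-gringo programs.*

*Proof.* With a computable numbering of atoms, Lemma 4.7 makes stability an arithmetical condition, uniformly in the program. Containment thus has the form $\forall I\,\exists I'$ followed by an arithmetical condition. This gives the upper bound.

Let $C\subseteq\mathbb N$ be $\Pi^1_2$-complete. By the normal form for analytical sets [Rogers, 1967, Chapter 16], there is a computable relation $Q$ with

$$c\in C\iff\forall\beta\in\{0,1\}^{\mathbb N}\ \exists f\in\mathbb N^{\mathbb N}\ \forall n\ Q(c,\beta{\restriction}n,f{\restriction}n).$$

Let $T_{c,\beta}$ be the tree of finite sequences $v$ such that $Q(c,\beta{\restriction}n,v{\restriction}n)$ holds for all $n$ up to the length of $v$. Then $c\in C$ iff every $T_{c,\beta}$ has an infinite branch.

Define a computable relation $E(c,N,U,V)$ on integers by these conditions:

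- $N\ge1$, and its binary digits after the leading one form a string $y$;
- $V$ codes a nonempty sequence $v$ of the same length as $y$, and $U$ codes $v$ without its last entry;
- $Q(c,y{\restriction}n,v{\restriction}n)$ holds for all $n$ up to that length.

Every computably enumerable relation is Diophantine [Matiyasevich, 1993]. So there is an integer polynomial $D$ such that $E(c,N,U,V)$ holds iff $D(c,N,U,V,\mathbf Y)=0$ has an integer solution $\mathbf Y$. Write $D$ as an arithmetic term in which all these variables occur, adding zero multiples if necessary.

Let $\Pi_c$, with public predicate $b$, consist of $Walk$, $G$ and

$$\begin{gathered}
\{b(K)\},\qquad w(1,0),\\
w(2\times N,K+1)\leftarrow w(N,K)\land \mathit{not}\ b(K),\\
w(2\times N+1,K+1)\leftarrow w(N,K)\land b(K),\\
e(U,V)\leftarrow w(N,K)\land D(c,N,U,V,\mathbf Y)=0.
\end{gathered}$$

Given $P$, put $\beta(k)=1$ iff $b(k)\in P$, for $k\in\mathbb N$. Every $\beta$ arises in this way. The rules derive $w(N,K)$ exactly when $N$ represents $\beta{\restriction}K$. They therefore derive the parent–child graph of $T_{c,\beta}$ as $e$. By Lemma 3.2, $W_{\Pi_c}(P)\ne\emptyset$ iff this tree has an infinite branch.

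Thus $c\in C$ iff $\Pi_c$ is equivalent to the program consisting of $\{b(K)\}$ and $G$. Both programs are wild, and $\Pi_c$ is computable from $c$. ∎

**Theorem 5.7 (Dichotomy).** *Assume a computable presentation of the precomputed terms. Let $\mathcal K$ be a class of topological spaces closed under homeomorphism. Call $\Pi$ a $\mathcal K$-program if every nonempty $W_\Pi(P)$ belongs to $\mathcal K$. The following are equivalent.*

1. *Some algorithm turns any two $\mathcal K$-programs with the same public predicates into a first-order sentence that is valid iff the programs are equivalent.*
2. *$\mathbb N^{\mathbb N}\notin\mathcal K$.*

*Proof.* Under (2), all $\mathcal K$-programs are tame. By Theorem 5.2, the sentence $Ver(\Pi_1,\Pi_2)\land Ver(\Pi_2,\Pi_1)$ works.

If (2) fails, all wild programs are $\mathcal K$-programs. By Lemma 5.6, an algorithm as in (1) would reduce a $\Pi^1_2$-complete set to a $\Pi^1_1$ set. This is impossible because the analytical hierarchy is strict. ∎

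### 5.4 Summary

The table lists the reductions to validity over standard interpretations.

| Problem | Sound for | Complete for |
|---|---|---|
| Stable models satisfy a specification | all programs | all programs |
| Models of a specification are stable | all programs | all programs |
| Two programs have the same stable models | all programs | all programs |
| External equivalence | all programs | programs tame at all admissible $P$ |

The first row follows from Theorem 4.11(1). The next two are cases of Theorem 5.2 with all predicates public, where tameness is automatic. For the second row, take the specification as $A$ and let $\Pi_1$ choose all atoms freely. For mini-gringo programs, Theorem 2.3 and Corollary 3.5 give simpler sentences for these three rows.

Completeness here concerns the reduction. Validity over standard interpretations is not computably enumerable, so a theorem prover may still fail on a valid sentence.

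## 6 Conclusion

### 6.1 Contributions

We strengthened Heuer's theorem by specifying a unique level mapping for every candidate model. We then extended it to public parts of stable models of possibly disjunctive programs, and added a dual sentence for non-existence. The resulting test for external equivalence has linear size, is always sound, and is complete for tame programs. Among conditions on the homeomorphism types of the spaces $W_\Pi(P)$, tameness is the weakest that permits an exact reduction.

### 6.2 Related Work

**Completion and verification.** Asuncion et al. [2012] introduced ordered completion for finite structures, and Asuncion et al. [2015] added convex aggregates. Heuer [2025] treats mini-gringo and infinite stable models. Fandinno et al. [2020, 2023, 2024] use the completed definitions of private predicates as assumptions, which requires these definitions to determine the predicates. Corollary 3.5 applies the same principle to levels. The dual completion does not need the private predicates to be determined.

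**Unique levels.** Janhunen [2004] and Niemelä [2008] give unique level assignments for stable models of propositional programs. Janhunen and Oikarinen [2007] verify equivalence of ground programs by computing the least model of a reduct for each candidate, under a uniqueness condition on hidden atoms. The tightening of Wallace [1993] counts derivation steps in programs with variables. Section 3 is a first-order adaptation of these ideas.

**Infinite stable models.** Marek et al. [1994] and Cenzer et al. [2013] represent stable models of normal programs as branches of computable trees. The resulting $\Sigma^1_1$-hardness of stable model existence already points to the impossibility of an unrestricted reduction. Our chains of nodes are a variant of their representation, chosen to fit the topology on sets of atoms and to have a short first-order definition. Zhang and Zhang [2014] translate disjunctive programs into normal ones over infinite structures, which anticipates the disjunctive case of Theorem 4.11(1).

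**Descriptive set theory.** The Arsenin–Kunugui theorem states that a Borel set with $\sigma$-compact sections has a Borel projection [Kechris, 1995, 18.18]. This theorem and related effective results [Kechris, 1977] are the abstract reason to expect a reduction like ours. Rankings that need not be well-founded recall the pseudo-well-orderings of Harrison [1968]. We claim no new projection theorem. Our contribution is the explicit sentence $OC^-(\Pi)$, its direct correctness proof, and the resulting boundary for program verification.

### 6.3 Future Work

The translations have not been implemented. They need integer-valued function symbols, and proofs about nodes will probably need induction lemmas supplied by the user. Aggregates are also open: Lemma 4.3 uses the finiteness of each rule instance, which fails for aggregates over infinite sets.
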